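# Feature Noise Separates the Scaling Laws of Mixtures of Experts and Dense Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Nittala and Burkholz showed that routed linear experts tolerate feature noise better than a single linear predictor, and conjectured that they also need fewer samples. We determine the optimal learning curves in their modular model with isotropic Gaussian blocks, up to logarithms and for all module frequencies. The dense competitor may have any width and depth and may be trained by any rotation-invariant algorithm, such as SGD. The Mixture of Experts (MoE) needs no routing oracle. The $i$-th most frequent module costs a dense network $i$ times as many samples as it costs the MoE. The best fixed rescaling of the features reduces this factor to $1+i\sqrt{p_i}$, where $p_i$ is the module's frequency. For Zipf frequencies $p_i\propto i^{-\alpha}$, the MoE has data exponent $(\alpha-1)/\alpha$, while the best dense exponent is $(\alpha-1)/(\alpha+1)$. The dense parameter exponent is half that of the MoE, for every optimizer. Without noise, both gaps disappear.

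## 1 Introduction

Architectures are commonly compared through scaling laws, which describe how the loss falls with data and parameters (Kaplan et al., 2020). A central question about MoEs is whether their structure improves these laws when they have no more parameters than a dense model.

Sun et al. (2026) proposed feature noise as a source of such an improvement. In their model, each input carries signal in one block of features and noise in all blocks. An expert reads one block and discards the rest of the noise. They proved that oracle-routed linear experts have lower population risk than the best linear predictor. They left sample efficiency as a hypothesis, with simulations suggesting equal rates and different constants.

A linear predictor, however, cannot gate. A deep dense network can represent both the router and the experts, so the gap in population risk vanishes. What remains to be understood is how much data and how many parameters it needs to learn this solution. We answer both questions, and find that the difference can lie in the exponents.

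**Contributions**

- We give matching upper and lower bounds on the learning curves of MoEs, dense networks, and dense networks with optimally rescaled features (Theorem 4.1).
- We determine the number of parameters that each needs (Theorem 4.2) and the resulting scaling exponents (Corollary 4.3).
- We prove an explicit risk inequality for rotation-invariant learners under feature noise. It allows unequal feature scales, non-Gaussian features and nonlinear targets (Theorem 4.4).

## 2 Related Work

**Sample efficiency of MoE.** Chen et al. (2022) and Chowdhury et al. (2023) separate MoEs from particular shallow convolutional models. S. Ghosh et al. (2026) show that sparse routing does not lower the worst-case sample complexity of an MoE class. This is consistent with our result, in which the saving comes from the noisy features that an expert does not read.

**Rotation invariance.** Lower bounds based on the symmetry of training go back to Ng (2004) and were developed for networks by Li et al. (2021). Warmuth et al. (2024) treat label noise with rotationally symmetric inputs. A. Ghosh et al. (2026) treat logistic models and note that a lower bound for anisotropic inputs is open there.

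The closest result is that of Lahoti et al. (2024). For a fixed signal vector placed in one of $k$ equally likely noisy patches of dimension $m$, they show that a shallow fully connected network needs $\Omega(\sigma^2k^2m)$ samples for constant risk, whereas a locally connected one needs $\tilde O(\sigma^2k(k+m))$. Our factor $k$ for equal frequencies is the analogue of theirs. We obtain the entire learning curve, from both sides, for all frequencies and architectures. We also determine how much of the gap survives when feature scales are chosen to break the symmetry.

**Scaling laws.** Hutter (2021) and Michaud et al. (2023) derive power laws from Zipf-distributed subtasks, and Sous and Winer (2026) derive them from sparse features. Our MoE exponents coincide with those of Michaud et al. We show that dense networks lose these exponents under feature noise.

**Techniques.** Our lower bound is a Cramér–Rao argument along rotations, an idea used for principal component analysis by Wahl (2021). The weighted resolvent in our rescaled upper bound follows relative perturbation theory (Jirak and Wahl, 2023).

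## 3 Problem Setting

**Notations.** There are $k$ modules with $m$ features each, and $d=km$. The $i$-th block of $x\in\mathbb R^d$ is $x_i$, and vectors on a block are extended by zero when needed. The letters $a,b$ index single features. Module frequencies are $p_1\ge\dots\ge p_k>0$, with tail $T(K)=\sum_{i>K}p_i$.

**Problem formulation.** Draw a module $z$ with $\mathbb P(z=i)=p_i$. The clean input has $x_z\sim\mathcal N(0,I_m)$ and is zero elsewhere. The learner receives $n$ independent copies of

$$\bar x=x+\sigma e,\qquad y=\beta_z^\top x_z,\qquad e\sim\mathcal N(0,I_d),$$

where the $\beta_i\in\mathbb R^m$ are unknown unit vectors. With a routing oracle, the Bayes predictor is $f^\star=\beta_z^\top\bar x_z/(1+\sigma^2)$. The excess risk of a learned predictor $\hat f$ is

$$\mathcal E=\mathbb E(\hat f-f^\star)^2=\sum_i p_i\mathcal E_i,\qquad \mathcal E_i=\mathbb E\big[(\hat f-f^\star)^2\mid z=i\big].$$

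Expectations include the training sample. The zero predictor has $\mathcal E=1/(1+\sigma^2)$.

**Assumption 3.1.** Fix $\sigma>0$ and $A\ge1$. For sufficiently large constants $n_0,C_0$, we have $n\ge n_0$, $d\le n^A$ and $m\ge C_0\log n$.

All constants, including $c,C>0$, depend only on $\sigma$ and $A$. Under this assumption, the oracle improves the Bayes risk by at most $n^{-2}$ (Lemma A.1), which is negligible in our learning curves.

### 3.1 Why rotation-invariant learners?

A dense network can imitate an MoE, so a sample lower bound must restrict the training. A learner is *rotation invariant* if applying one orthogonal matrix to all training inputs and to the test input leaves the law of its prediction unchanged.

This covers any network that receives its input through a fully connected layer with i.i.d. centered Gaussian initial weights, trained by gradient descent or SGD, with or without momentum and weight decay. Indeed, rotating the inputs by $Q$ and replacing the first-layer matrix $W$ by $WQ^\top$ preserves all activations and commutes with the updates. The later layers and their optimizer are arbitrary, as are the loss and the number of epochs.

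### 3.2 Three kinds of learners

1. **MoE.** Each of $K$ linear experts reads $m$ features. Its score is the sum of the absolute values of $O(\log n)$ of them. The highest-scoring expert predicts if its score exceeds a fixed threshold, and otherwise the output is zero. There are $Km$ trainable weights. Appendix A.4 fixes the threshold and an output clipping level.
2. **Dense.** The learner chooses a feature set $F$ in advance and runs any rotation-invariant algorithm on $\bar x_F$. It may thus discard the noise of modules that it does not intend to learn.
3. **Rescaled dense.** The learner also multiplies each feature $a\in F$ by a scale $s_a>0$ chosen in advance, with $\max s_a/\min s_a\le n^A$. This models a fixed diagonal preconditioner.

These choices may depend on $n$, $\sigma$, $p$ and the blocks. For each kind, $\mathcal E^*$ is the infimum over learners of the worst-case excess risk over $\beta$.

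## 4 Feature Noise Changes How Dense Networks Scale

This section states the results. Their proofs are in Appendix A.

### 4.1 Learning Curves

For a sequence of costs $\kappa_i$, define

$$\Phi[\kappa_i]=\sum_{i=1}^k\min\Big\{p_i,\ \frac{\kappa_i\,m}{n}\Big\}.$$

This is the learning curve of a method that needs about $\kappa_i m$ occurrences of module $i$ to learn it.

**Theorem 4.1.** *Under Assumption 3.1, for all frequencies $p$,*

$$\mathcal E^*_{\rm MoE}\asymp\Phi[1],\qquad \mathcal E^*_{\rm Rescaled}\approx\Phi\big[1+i\sqrt{p_i}\big],\qquad \mathcal E^*_{\rm Dense}\approx\Phi[i].$$

*Here $\asymp$ hides constants and $\approx$ hides a factor $C\log^4n$ in each direction. Moreover:*

1. *The lower bounds hold even if $z$ is revealed in training and testing. The bound $c\,\Phi[1]$ holds for learners of any kind. No upper bound uses $z$.*
2. *The MoE bound is attained by least squares or by one pass of SGD, with each expert projected onto the unit ball. If the grouping of features into blocks is unknown, empirical risk minimization over MoEs attains it up to logarithms.*
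3. *The other two upper bounds are attained by fully connected ReLU networks with four hidden layers.*
4. *If instead $\sigma=0$, one dense linear unit fitted by minimum-norm least squares has $\mathcal E\le\Phi[1]$.*

For equal frequencies, the three curves are $d/n$, $\sqrt k\,d/n$ and $kd/n$, each capped at one. This establishes the sample advantage anticipated by Sun et al. (2026, Section 4.5), now against nonlinear dense models and relative to a common Bayes risk. By item 4, the advantage is caused by the noise.

The costs have a simple interpretation. A dense learner that serves $i$ modules admits about $im$ features, and every sample carries noise in all of them. Unequal scales help because they mark each feature by its variance. A relative variance difference $\delta$ gives information of order $\delta^2$ per sample about a rotation between two features, while the signal gives information of order $p_i$. Rescaling therefore does not help for pairs with $\delta\lesssim\sqrt{p_i}$. Up to logarithms, a fraction $\sqrt{p_i}$ of the pairs must be this close.

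### 4.2 Model Size

The next lower bound places no restriction on training, so it also covers Adam.

**Theorem 4.2.** *Let $\sigma>0$, and let all entries of each $\beta_i$ have magnitude $m^{-1/2}$. Every predictor that reads its input only through a fully connected layer with at most $P$ weights, on any subset of the features, has*

$$\mathcal E\ge\frac{T\big(2\sqrt{(1+\sigma^{-2})P/m}\big)}{2(1+\sigma^2)}.$$

*Conversely, for every $K\le k$ and every $\beta$, the upper bounds of Theorem 4.1 hold with $\Phi$ replaced by $\Phi+T(K)$ under the following budgets: $Km$ weights for the MoE and the noiseless linear unit, and $CK^2m\log n$ weights for the ReLU networks.*

With $P$ weights, an MoE thus serves $P/m$ modules, while a dense network serves about $\sqrt{P/m}$.

### 4.3 Scaling Exponents

**Corollary 4.3.** *Under Assumption 3.1, let $p_i\propto i^{-\alpha}$ for fixed $\alpha>1$, with $k\ge n$ and $m=O(\log n)$. Up to constants and powers of $\log n$ that may depend on $\alpha$, the optimal excess risks with $n$ samples and $P$ weights are:*

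| Learner | Excess risk |
|---|---|
| MoE | $n^{-(\alpha-1)/\alpha}+P^{-(\alpha-1)}$ |
| Rescaled dense | $n^{-(\alpha-1)/\max\{\alpha,\,1+\alpha/2\}}+P^{-(\alpha-1)/2}$ |
| Dense | $n^{-(\alpha-1)/(\alpha+1)}+P^{-(\alpha-1)/2}$ |

*For $\sigma=0$, a dense linear unit achieves the MoE row.*

For example, at $\alpha=3/2$, excess risk $\varepsilon$ takes about $\varepsilon^{-3}$ samples and $\varepsilon^{-2}$ weights for the MoE. It takes $\varepsilon^{-5}$ samples and $\varepsilon^{-4}$ weights for a dense network. Rescaling restores the MoE's data exponent exactly when $\alpha\ge2$.

### 4.4 How Much Noise Is Enough?

The dense sample bounds rest on the following inequality, which does not need Assumption 3.1.

Fix a module $i$ and numbers $q\ge p_i$ and $\delta\ge0$. Let $b\in F$ be a feature of module $i$. Call $a\in F$ a *partner* of $b$ if $a$ belongs to another module of frequency at most $q$ and $|1-s_b^2/s_a^2|\le\delta$.

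**Theorem 4.4.** *Let $\Gamma\subseteq F$ be a set of features of module $i$, each with at least $D\ge1$ partners. Put*

$$\Psi=(n+2)\delta^2+2(1+\delta)^2(1+nq)/\sigma^2 .$$

*For every $\beta$, every rescaled dense learner satisfies, even when given $z$,*

$$\mathcal E_i\ \ge\ \frac{\|\beta_\Gamma\|^2}{1+\sigma^2}\left(1+\frac{(1+\sigma^2)\Psi}{\sigma^2D}\right)^{-1}.\tag{1}$$

*More generally, let each active block have any law with second moment $I_m$, and let $y$ be any square-integrable target with $(x,y,z)$ independent of $e$. With $f^\star=\mathbb E[y\mid\bar x,z]$ and $g=\mathbb E[f^\star e\mid z=i]$,*

$$\mathcal E_i\ \ge\ \frac{\|g_\Gamma\|^2}{1+\Psi/D}.\tag{2}$$

For equal frequencies and a dense learner on all features, (1) gives

$$\mathcal E\ge\frac1{1+\sigma^2}\left(1+\frac{2(1+\sigma^2)(n+k)}{\sigma^4k(d-m)}\right)^{-1}.$$

Halving the excess risk of the zero predictor therefore requires $n+k\ge\sigma^4k(d-m)/(2+2\sigma^2)$. The MoE needs $O(d)$ samples, uniformly over $\sigma\le1$. So the gap is already large once $\sigma\gg k^{-1/4}$.

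## 5 Conclusions

On clean modular data, one dense linear unit achieves the MoE's scaling law. Under any fixed amount of feature noise, the MoE keeps this law, while dense networks lose in both the data and the parameter exponent. Width and depth do not repair the loss.

The advantage belongs to experts that read separate features, as in Sun et al. (2026). An MoE whose router and experts all have isotropically initialized dense input weights trained by SGD is itself subject to our dense bound. The dense sample bounds do not cover Adam on the first layer, non-diagonal preconditioners, or data-dependent feature selection and scaling. Finally, our dense upper bounds use empirical risk minimization, so the gap for gradient training may be larger still.

## References

- Chen, Deng, Wu, Gu and Li (2022). Towards understanding the mixture-of-experts layer in deep learning. *NeurIPS*.
- Chowdhury, Zhang, Wang, Liu and Chen (2023). Patch-level routing in mixture-of-experts is provably sample-efficient for convolutional neural networks. *ICML*.
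- A. Ghosh, Yu, Warmuth and Bartlett (2026). Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.
- S. Ghosh, Nguyen and Rinaldo (2026). Sparsity saves compute, not samples. arXiv:2610.15039.
- Hutter (2021). Learning curve theory. arXiv:2102.04074.
- Jirak and Wahl (2023). Relative perturbation bounds with applications to empirical covariance operators. *Advances in Mathematics*.
- Kaplan et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Koltchinskii and Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*.
- Lahoti, Karp, Winston, Singh and Li (2024). Role of locality and weight sharing in image-based tasks. *ICLR*. arXiv:2403.15707.
- Li, Zhang and Arora (2021). Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*.
- Michaud, Liu, Girit and Tegmark (2023). The quantization model of neural scaling. *NeurIPS*.
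- Ng (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*.
- Sous and Winer (2026). Asymmetric scaling laws from sparse features. arXiv:2605.23591.
- Sun, Nittala and Burkholz (2026). Robustness of mixtures of experts to feature noise. arXiv:2601.14792.
- Wahl (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv preprint.
- Warmuth, Kotłowski, Jones and Amid (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.

## A Proofs

Throughout, $\ell=\log n$.

### A.1 Proof of Theorem 4.4

We construct a random variable that is orthogonal to every invariant prediction but correlated with $f^\star$.

Condition on $z=i$ for the test sample, and assume $\mathcal E_i<\infty$. Let $f$ be the prediction averaged over the learner's internal randomness. It is exactly invariant, and $\mathcal E_i\ge\mathbb E(f-f^\star)^2$ by Jensen's inequality. Write $v=\bar x/\sigma=\mu+e$ with $\mu=x/\sigma$. Superscripts $t=1,\dots,n$ mark training samples, and test variables have no superscript.

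**One rotation.** Fix $b\in\Gamma$ and a partner $a$, and put $\omega_{ab}=s_b^2/s_a^2$. The linear flow

$$\dot v_b=v_a,\qquad \dot v_a=-\omega_{ab}v_b$$

preserves Lebesgue measure and $s_a^2v_a^2+s_b^2v_b^2$. It rotates the learner's input, so applying it to all $n+1$ samples leaves $f$ unchanged.

Condition on all clean data $(x,y,z)$, and let $\varphi$ be the joint Gaussian density of the $n+1$ vectors $v$. The derivative of $\log\varphi$ along the flow is $-\xi_{ab}-\sum_t\xi^t_{ab}$, where

$$\xi_{ab}=v_ae_b-\omega_{ab}v_be_a=\mu_ae_b-\omega_{ab}\mu_be_a+(1-\omega_{ab})e_ae_b .$$

By a change of variables, the integral of $f$ against $v_a\varphi$ is unchanged when $v_a\varphi$ is composed with the flow. Differentiate at time zero and average over the clean data. This gives $\mathbb E[f\Theta_{ab}]=0$ for

$$\Theta_{ab}=\omega_{ab}v_b+v_a\Big(\xi_{ab}+\sum_t\xi_{ab}^t\Big).$$

The differentiation is justified for bounded $f$ by dominated convergence. Clipping preserves invariance and $\Theta_{ab}\in L^2$, so the identity extends to $f\in L^2$.

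Feature $a$ is inactive in the test sample. Hence $v_a=e_a$ and

$$\Theta_{ab}=e_b+(e_a^2-1)(e_b-\omega_{ab}v_b)+e_a\sum_t\xi_{ab}^t .$$

**Averaging over rotations.** We may round $D$ up to an integer. Choose a set $\mathcal D_b$ of exactly $D$ partners for each $b\in\Gamma$. For a fixed vector $u$ supported on $\Gamma$,

$$\frac1D\sum_{b}u_b\sum_{a\in\mathcal D_b}\Theta_{ab}=u^\top e+\Theta_1+\Theta_2,$$

where

$$\Theta_1=\frac1D\sum_a(e_a^2-1)h_a,\qquad h_a=\sum_{b:\,a\in\mathcal D_b}u_b\big((1-\omega_{ab})e_b-\omega_{ab}\mu_b\big),$$

$$\Theta_2=\frac1D\sum_ae_a\sum_t\Xi_a^t,\qquad \Xi_a^t=\sum_{b:\,a\in\mathcal D_b}u_b\,\xi^t_{ab}.$$

Put $U_a=\sum_{b:\,a\in\mathcal D_b}u_b^2$, so that $\sum_aU_a=D\|u\|^2$. Distinct monomials $e_b$, $e_a$, $e_ae_b$ are orthonormal, and active blocks have second moment $I_m$. Therefore

$$\mathbb Eh_a^2\le U_a\Big(\delta^2+\frac{(1+\delta)^2}{\sigma^2}\Big),\qquad \mathbb E(\Xi_a^t)^2\le U_a\Big(\frac{q+(1+\delta)^2q}{\sigma^2}+\delta^2\Big).$$

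The $\Xi_a^t$ are centered and independent over $t$. The test variables $e_a$ are independent of one another, of test block $i$, and of the training data. Thus all summands in $\Theta_1+\Theta_2$ are orthogonal to each other and to every function of test block $i$. Since $\mathbb E(e_a^2-1)^2=2$,

$$\mathbb E(\Theta_1+\Theta_2)^2\le\|u\|^2\Psi/D .$$

**Conclusion.** Let $\rho=\mathbb E[u^\top e\mid\bar x,z=i]$ and $\Theta=\rho+\Theta_1+\Theta_2$. The prediction depends on the test sample only through $(\bar x,z)$, so $\mathbb E[f\Theta]=0$. Both $f^\star$ and $\rho$ are functions of test block $i$, so $\mathbb E[f^\star\Theta]=u^\top g$. Cauchy–Schwarz now gives

$$\mathcal E_i\ge\frac{(u^\top g)^2}{\mathbb E\rho^2+\|u\|^2\Psi/D}.$$

Taking $u=g_\Gamma$ and using $\mathbb E\rho^2\le\|u\|^2$ proves (2). In the Gaussian linear model, $g=\sigma\beta_i/(1+\sigma^2)$ and $\mathbb E\rho^2=\|u\|^2\sigma^2/(1+\sigma^2)$. This proves (1). ∎

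### A.2 Proof of the lower bounds in Theorem 4.1

**Arbitrary learners.** We use Assouad's argument. Let

$$\beta_i=\Big(\sqrt{1-\rho_i^2},\ \frac{\rho_i\chi_i}{\sqrt{m-1}}\Big),\qquad \rho_i^2=\min\Big\{1,\frac{\sigma^2(m-1)}{4np_i}\Big\},$$

with independent uniform signs $\chi_i\in\{\pm1\}^{m-1}$. The law of $(\bar x,z)$ does not depend on $\beta$, and $y\mid\bar x,z\sim\mathcal N(f^\star,\sigma^2/(1+\sigma^2))$. Flipping one sign of $\chi_i$ thus changes the law of the training sample by Kullback–Leibler divergence

$$\frac{2np_i\rho_i^2}{(m-1)\sigma^2}\le\frac12 .$$

By Pinsker's inequality, every estimate of that sign errs with probability at least $1/4$.

Given the trained predictor, let $\hat\beta_i=\mathbb E[\hat f\bar x_i\mid z=i]$, averaging only over the test input. This is an estimator, because that average does not involve $\beta$. Bessel's inequality gives $\mathcal E_i\ge\mathbb E\|\hat\beta_i-\beta_i\|^2/(1+\sigma^2)$. Averaging over the signs yields

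$$\sup_\beta\mathcal E\ge\sum_i\frac{p_i\rho_i^2}{4(1+\sigma^2)}\ge c\,\Phi[1].\tag{3}$$

Note also that $\Phi[1]\ge\min\{1,m/n\}\ge1/n$.

**Unread features.** Given $z=i$, the coordinates of $\bar x$ are independent. A predictor that reads only $F$ therefore has

$$\mathcal E_i\ge\|(\beta_i)_{F^c}\|^2/(1+\sigma^2).\tag{4}$$

**Dense and rescaled learners.** Fix a learner with worst-case excess risk $\bar{\mathcal E}$. Put $\kappa_K=K$ in the dense case and $\kappa_K=K\sqrt{p_K}$ in the rescaled case. We claim that whenever $p_K\ge1/(nk)$,

$$K\min\{p_K,\kappa_Km/n\}\le C\ell^3\,\bar{\mathcal E}.\tag{5}$$

The other modules have total frequency at most $1/n\le C\bar{\mathcal E}$. Dividing (5) by $K$ and summing therefore gives $\Phi[\kappa_i]\le C\ell^4\bar{\mathcal E}$. Together with (3) and $\Phi[1+\kappa_i]\le\Phi[1]+\Phi[\kappa_i]$, this proves both lower bounds.

To prove (5), split $p_1,\dots,p_K$ into at most $C\ell$ dyadic ranges. Some set $I$ of $J\ge K/(C\ell)$ modules has all its frequencies in $[q/2,q]$, where $p_K\le q\le1$.

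Next divide $F$ into $N$ bins, within which squared scales differ by a factor of at most $1+\delta$. In the dense case take $\delta=0$ and $N=1$. In the rescaled case take $\delta=\sqrt q$ and $N\le C\ell/\sqrt q$. In both cases,

$$J/N\ge\kappa_K/(C\ell^2),\qquad \Psi\le C(1+nq).$$

If $J<8N$, then $\kappa_K\le C\ell^2$. In this case (5) follows from (3), since $\Phi[1]\ge K\min\{p_K,m/n\}$.

Suppose $J\ge8N$, and let every entry of every $\beta_i$ be $m^{-1/2}$. If at least half of the $Jm$ features of $I$ lie outside $F$, then (4) gives $\bar{\mathcal E}\ge cJq$, which implies (5).

Otherwise, call a bin large if it contains at least $Jm/(4N)$ features of $I$. The other bins contain at most $Jm/4$ such features in total, so the large bins contain at least $Jm/4$. Each of these features has at least

$$\frac{Jm}{4N}-m\ \ge\ D:=\frac{Jm}{8N}\ \ge\ 1$$

partners. Apply (1) to each module in $I$, with $\Gamma$ its set of features in large bins. Summing gives

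$$\bar{\mathcal E}\ge cJq\min\Big\{1,\frac D{1+nq}\Big\}\ge c'J\min\Big\{q,\frac{Jm}{Nn}\Big\},$$

which implies (5). ∎

### A.3 Proof of the lower bound in Theorem 4.2

Condition on the trained predictor. Its first layer has $h$ rows and reads a set $F$, with $h|F|\le P$. Let $\Pi$ be the orthogonal projector onto its row space in $\mathbb R^d$, with any scales absorbed into the rows.

Given $z=i$, the pair $(\Pi\bar x,y)$ is Gaussian with cross-covariance $\Pi\beta_i$. The covariance of $\Pi\bar x$ is at least $\sigma^2I$ on the row space. So $\Pi\bar x$ explains at most $\|\Pi\beta_i\|^2/\sigma^2$ of the variance of $y$, and

$$\mathcal E_i\ge\frac1{1+\sigma^2}-\frac{\|\Pi\beta_i\|^2}{\sigma^2}.$$

Call module $i$ served if $\mathcal E_i<1/(2+2\sigma^2)$. The $\beta_i$ are orthonormal in $\mathbb R^d$, so $\sum_i\|\Pi\beta_i\|^2\le h$. Hence at most $2h(1+\sigma^{-2})$ modules are served. By (4), at most $2|F|/m$ are served. The geometric mean of these two bounds is at most $K_0=2\sqrt{(1+\sigma^{-2})P/m}$. The unserved modules thus have total frequency at least $T(K_0)$. ∎

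### A.4 Routing and fitting without an oracle

For a large constant $C_1$, set

$$r=\lceil C_0\ell\rceil,\qquad B=C_1\sqrt\ell,\qquad \tau=r\,\frac{\sigma+\sqrt{1+\sigma^2}}{\sqrt{2\pi}}.$$

Let $G_i^\star\in\mathbb R^{r\times d}$ select the first $r$ features of module $i$, and let $w_i^\star=\beta_i/(1+\sigma^2)$.

Given $(w_i,G_i)_{i\le K}$, put $o_i=w_i^\top\bar x$ and $\pi_i=\|G_i\bar x\|_1$. We use two predictors, both clipped to $[-B,B]$. The routed predictor outputs the $o_i$ with the largest score $\pi_i$ if that score exceeds $\tau$, and zero otherwise. The ReLU predictor is

$$\sum_{i\le K}\Big[\big(o_i-B(\tau-\pi_i)_+\big)_+-\big(-o_i-B(\tau-\pi_i)_+\big)_+\Big].\tag{6}$$

Including the clipping, (6) has four hidden layers, of widths $O(Kr)$, $O(K)$, $O(K)$ and $2$. On $Km$ inputs, the fully connected network of this shape has $O(K^2m\ell)$ weights.

**Lemma A.1.** *There is a constant $\varepsilon_0\in(0,1)$ with the following property. Suppose $\|G_i-G_i^\star\|_{\rm op}\le\varepsilon_0$ and $\|w_i\|\le1$ for $i\le K$. With probability at least $1-n^{-5}$, every $i\le K$ satisfies $|o_i|\le B$, together with $\pi_i\ge\tau+1$ if $i=z$ and $\pi_i\le\tau-1$ otherwise. Both predictors satisfy*

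$$\mathbb E(f-f^\star)^2\le T(K)+(1+\sigma^2)\sum_{i\le K}p_i\|w_i-w_i^\star\|^2+n^{-2}.$$

*Proof.* Given $z$, the input is centered Gaussian with covariance at most $(1+\sigma^2)I$. The mean of $\|G_i^\star\bar x\|_1$ is $\tau+r\Delta$ if $i=z$ and $\tau-r\Delta$ otherwise, where $\Delta=(\sqrt{1+\sigma^2}-\sigma)/\sqrt{2\pi}$.

Replacing $G_i^\star$ by $G_i$ moves the mean by at most $r\varepsilon_0\sqrt{1+\sigma^2}$, which is at most $r\Delta/2$ for small $\varepsilon_0$. The score is a $2\sqrt{r(1+\sigma^2)}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, each required inequality fails with probability at most $2e^{-cr}$ or $2e^{-cB^2}$. A union bound over $K\le n^A$ proves the first claim.

On this event, both predictors equal $o_z$ if $z\le K$ and zero otherwise. By Cauchy–Schwarz, the complement contributes at most $CB^2n^{-5/2}\le n^{-2}$. ∎

We also need the standard bound for least squares over a finite class $\mathcal F$ of functions bounded by $B$. Clip the labels to $y'\in[-B,B]$, and let $f'=\mathbb E[y'\mid\bar x,z]$. The loss difference $(f-y')^2-(f'-y')^2$ has mean $\mathbb E(f-f')^2$ and magnitude at most $4B^2$. Its second moment is at most $16B^2$ times its mean. Also $\mathbb E(f'-f^\star)^2\le\mathbb E(y-y')^2\le1/n$. Bernstein's inequality and a union bound therefore show that the empirical minimizer has

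$$\mathcal E\le C\min_{f\in\mathcal F}\mathbb E(f-f^\star)^2+\frac{CB^2\log(2|\mathcal F|)}n.\tag{7}$$

**Lemma A.2.** *Let $V_1,\dots,V_K$ be subspaces independent of the sample. Suppose $\operatorname{dist}(w,V_i)\le\varepsilon_i\|w\|$ for all $w$ supported on block $i$, with $\varepsilon_i\le\varepsilon_0/2$. Then empirical risk minimization over a finite class of networks (6) achieves*

$$\mathcal E\le C\Big(T(K)+\sum_{i\le K}p_i\varepsilon_i^2+\frac{\ell^3}n\sum_{i\le K}\dim V_i\Big).$$

*Proof.* Let $w_i$ and each row of $G_i$ range over a $1/n$-net of the unit ball of $V_i$, of size at most $(3n)^{\dim V_i}$. Then $\log|\mathcal F|\le C\ell^2\sum_i\dim V_i$.

Project $w_i^\star$ and the rows of $G_i^\star$ onto $V_i$, and round them to the net. This gives $\|w_i-w_i^\star\|\le\varepsilon_i+1/n$ and $\|G_i-G_i^\star\|_{\rm op}\le\varepsilon_i+\sqrt r/n\le\varepsilon_0$. Apply Lemma A.1 and (7). ∎

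### A.5 Proof of the upper bounds in Theorems 4.1 and 4.2

We work with a budget of $K$ modules. Taking $K=k$ gives Theorem 4.1. A construction that retains no module outputs zero and has $\mathcal E\le T(0)=1$.

#### A.5.1 The MoE

Route with $G_i=G_i^\star$. With probability at least $1-n^{-4}$, each expert $i\le K$ receives exactly the $n_i$ training samples of its module. The complementary event costs at most $CB^2n^{-4}$, so we may analyze correctly routed training.

On module $i$, the label is $w_i^{\star\top}\bar x_i$ plus independent Gaussian noise of variance at most one. Let $\psi_t=(1+\sigma^2)\mathbb E\|w_i-w_i^\star\|^2$ after $t$ samples. Projection onto the unit ball cannot increase this error.

For least squares, the inverse-Wishart mean gives $\psi_t\le m/(t-m-1)$ for $t\ge m+2$. Projection gives $\psi_t\le4(1+\sigma^2)$ for all $t$.

For SGD on half the squared error, start at zero and use step size $\gamma_t/(1+\sigma^2)$, with $\gamma_t=2/(t+2m+4)$. Gaussian fourth moments give

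$$\psi_{t+1}\le\big(1-2\gamma_t+(m+2)\gamma_t^2\big)\psi_t+m\gamma_t^2\le(1-\gamma_t)\psi_t+m\gamma_t^2.$$

Induction from $\psi_0\le1$ yields $\psi_t\le4m/(t+2m+4)$.

In both cases $\psi_t\le C\min\{1,m/(t+1)\}$. Since $\mathbb E[1/(n_i+1)]\le1/(np_i)$, Lemma A.1 gives $\mathcal E\le C(\Phi[1]+T(K))$. The constants in this argument are uniform over $\sigma\le1$.

If the blocks are unknown, use $K'=\min\{K,\#\{i:p_i\ge m/n\}\}$ experts. Let each range over all ordered lists of $m$ features and a $1/n$-net of weights. Then $\log|\mathcal F|\le K'm\log(3nd)$. Lemma A.1 and (7) give

$$\mathcal E\le C\big(T(K')+\ell^2K'm/n\big)\le C\ell^2\big(\Phi[1]+T(K)\big).$$

#### A.5.2 The noiseless dense unit

For $\sigma=0$, minimum-norm least squares on the first $K$ blocks is rotation invariant and separates across blocks. It projects $\beta_i$ onto the span of that module's inputs. The squared error is at most one, and is almost surely zero if $n_i\ge m$. Finally,

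$$\mathbb P(n_i<m)\le\mathbb E\frac m{n_i+1}\le\frac m{np_i}.$$

Hence $\mathcal E\le\Phi[1]+T(K)$.

#### A.5.3 The dense network

Let $K'=\min\{K,\#\{i:p_i\ge im/n\}\}$, and let $F$ consist of the first $K'$ blocks. Lemma A.2 with $V_i=\mathbb R^F$ and $\varepsilon_i=0$ gives

$$\mathcal E\le C\big(T(K')+\ell^3K'^2m/n\big)\le C\ell^3\big(\Phi[i]+T(K)\big).$$

To make the learner rotation invariant, first multiply its inputs by an independent Haar-distributed orthogonal matrix, and absorb that matrix into the first layer. A rotated net is still a net, so the bound is unchanged.

#### A.5.4 The rescaled network

We choose scales so that the sample covariance confines each module to a small subspace.

Put $\kappa_i=1+i\sqrt{p_i}$. For a large constant $C_2$, let

$$K'=\min\big\{K,\ \#\{i:p_i\ge C_2\ell\kappa_im/n\}\big\}.$$

The set being counted is an initial segment, because $p_i/\kappa_i$ is nonincreasing. Consequently,

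$$T(K')\le T(K)+C_2\ell\,\Phi[\kappa_i],\qquad \sum_{i\le K'}\frac{\kappa_im}n\le\min\Big\{\Phi[\kappa_i],\frac1{C_2\ell}\Big\}.\tag{8}$$

Let $F$ consist of the first $K'$ blocks. Let the diagonal matrix $S$ scale block $j$ by $(j(p_j+\sigma^2))^{-1/2}$. These scales are admissible for large $n$. The covariance $\Sigma$ of $S\bar x_F$ is diagonal and equals $1/j$ on block $j$. Let $\hat\Sigma$ be its empirical version, the sample second-moment matrix, computed on half of the data.

For $i\le K'$, put

$$\eta_i=\frac{\kappa_i}{4i}\le\frac12,\qquad \theta_i^2=\frac{im\ell}{n\eta_i}.$$

Since $i^2p_i\le\kappa_i^2$,

$$p_i\theta_i^2\le4\ell\kappa_im/n,\qquad \theta_i^2\le4/C_2.\tag{9}$$

Let $\Pi_i$ be the spectral projector of $\hat\Sigma$ onto eigenvalues $\nu$ with $|\nu-1/i|\le\eta_i/i$. Set $V_i=S\operatorname{range}(\Pi_i)$. We claim that, with probability at least $1-n^{-2}$, these subspaces satisfy the hypothesis of Lemma A.2 with

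$$\varepsilon_i\le C\theta_i,\qquad \dim V_i\le C\ell\kappa_im,\tag{10}$$

where $C$ does not depend on $C_2$.

**Concentration.** We use the following bound (Koltchinskii and Lounici, 2017, Theorem 9). Suppose a centered vector has covariance $H$, and each linear functional has sub-Gaussian norm at most a constant times its standard deviation. For $t\ge1$, the sample second moment of $n$ copies satisfies, with probability at least $1-e^{-t}$,

$$\|\hat H-H\|\le C\Big(\sqrt{\frac{\|H\|(\operatorname{tr}H+t\|H\|)}n}+\frac{\operatorname{tr}H+t\|H\|}n\Big).\tag{11}$$

This applies to every linear image of $\bar x$, because $w^\top\bar x$ is a mixture of centered Gaussians with variances between $\sigma^2\|w\|^2$ and $(1+\sigma^2)\|w\|^2$. We apply it $K'+1$ times, with $t=(A+3)\ell$.

First apply it to the whitened input. By (8), the dimension $K'm$ is a small fraction of $n$, so

$$\Sigma/2\preceq\hat\Sigma\preceq2\Sigma.\tag{12}$$

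Next fix $i\le K'$. Write $\lambda=1/i$, $\eta=\eta_i$ and $\zeta=\lambda(1+\eta\sqrt{-1})$. Define

$$M=|\Sigma-\zeta|^{-1/2},\qquad H=M\Sigma M,\qquad Z=M(\hat\Sigma-\Sigma)M .$$

We have $\|H\|\le|\zeta|/\operatorname{Im}\zeta\le2/\eta$. The diagonal entries of $H$ equal $1/\eta\le4i$ on block $i$, and are at most $i/|i-j|$ on block $j\ne i$. Hence $\operatorname{tr}H\le Cim\ell$. By (11) and (9), $\|Z\|\le C\theta_i\le1/2$ for large $C_2$.

The matrix $U=M(\Sigma-\zeta)M$ is unitary, so

$$(\hat\Sigma-\zeta)^{-1}=M(U+Z)^{-1}M,\qquad \|(U+Z)^{-1}\|\le2.\tag{13}$$

**Dimension.** Every eigenvalue in the window has $\nu/|\nu-\zeta|\ge1/(2\sqrt2\,\eta)$. The sum of $\nu/|\nu-\zeta|$ over all eigenvalues is the trace norm of $\hat\Sigma^{1/2}(\hat\Sigma-\zeta)^{-1}\hat\Sigma^{1/2}$. By (13) and (12), it is at most

$$2\|\hat\Sigma^{1/2}M\|_{\rm F}^2\le4\operatorname{tr}H.$$

Therefore $\dim V_i\le C\eta\, im\ell\le C\ell\kappa_im$.

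**Approximation.** Let $w$ be supported on block $i$. Then

$$(\hat\Sigma-\lambda)w=(\hat\Sigma-\Sigma)w=\sqrt{\eta\lambda}\,M^{-1}Zw.$$

Outside the window, $|\nu-\lambda|/|\nu-\zeta|\ge1/\sqrt2$. Using (13) and $\|\hat\Sigma^{1/2}M\|^2\le4/\eta$, we obtain

$$\begin{aligned}\|\hat\Sigma^{1/2}(I-\Pi_i)w\|&\le\sqrt2\,\|\hat\Sigma^{1/2}(\hat\Sigma-\zeta)^{-1}(\hat\Sigma-\lambda)w\|\\&=\sqrt{2\eta\lambda}\,\|\hat\Sigma^{1/2}M(U+Z)^{-1}Zw\|\\&\le4\sqrt2\,\|Z\|\,\|\Sigma^{1/2}w\|.\end{aligned}$$

The norms $\|\hat\Sigma^{1/2}\cdot\|$, $\|\Sigma^{1/2}\cdot\|$ and $\|S\cdot\|$ agree up to constants, by (12) and $\sigma^2S^2\preceq\Sigma\preceq(1+\sigma^2)S^2$. Hence $\operatorname{dist}(Sw,V_i)\le C\theta_i\|Sw\|$. For large $C_2$, we have $C\theta_i\le\varepsilon_0/2$. This proves (10).

**Fitting.** Apply Lemma A.2 on the other half of the data. In terms of the scaled input, this restricts first-layer weights to the ranges of the $\Pi_i$. By (8), (9) and (10),

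$$\mathcal E\le C\ell^4\big(\Phi[\kappa_i]+T(K)\big).$$

The failure event adds at most $CB^2n^{-2}$, which is absorbed. The spectral subspaces rotate with the input, so a preliminary Haar rotation again makes the learner invariant without changing the bound. ∎

### A.6 Proof of Corollary 4.3

Constants here may depend on $\alpha$. We have $p_i\asymp i^{-\alpha}$, and $T(K)\asymp K^{1-\alpha}$ for $1\le K\le k/2$.

If $\kappa_i\asymp i^{\gamma}$ with $\gamma\ge0$, splitting the sum at $i=(n/m)^{1/(\alpha+\gamma)}$ gives

$$\Phi[\kappa_i]\asymp(n/m)^{-(\alpha-1)/(\alpha+\gamma)}.$$

The three rows have $\gamma=0$, $\gamma=\max\{0,1-\alpha/2\}$ and $\gamma=1$. Theorem 4.1 therefore gives the data terms.

Theorem 4.2 gives the joint upper bounds and the dense parameter lower bounds. An MoE with $P$ weights reads at most $P$ features. For $\beta_i$ with entries of equal magnitude, (4) then gives $\mathcal E\ge cT(2P/m)$.

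If an argument of $T$ exceeds $k/2$, the corresponding parameter term is dominated by the data term, because $k\ge n$. If it is below one, both sides are of order one up to logarithms. Finally, the larger of the data and parameter lower bounds is at least half their sum. ∎
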